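\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\krank}{krank}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\An}{A^{\odot n}}

\title{How Overcomplete Can a Sparse Topic Model Be?\\
Sharp Identifiability from a Hall-Type Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $n$-persistent topic model, each sampled topic emits $n$ consecutive words. Anandkumar, Hsu, Janzamin and Kakade proved that such a model is generically identifiable from its moments of order $2n$ if its topic-word matrix has a perfect $n$-gram matching and a large Kruskal rank. On a vocabulary of $p$ words, the rank condition limits each topic to $p^{1/n}$ words. We remove the rank condition, weaken the matching condition, and obtain uniqueness among all competing matrices, sparse or not. Our criterion is a Hall-type inequality on the sparsity pattern. It is within one unit of a necessary condition for every pattern with at least two words per topic. When all topics have $d\ge4$ words, it exactly characterizes uniqueness among complex factors with $d$-sparse columns. The criterion also contains the known bound for dense generic factors, which comes from the trisecant lemma. For random supports of any fixed size $d\ge n+1$, we find the sharp threshold for the number of topics. Random supports of size $O((\log p)^{1/n})$ already allow $\binom{p+n-1}{n}-p$ topics, as many as in the dense bound.
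\end{abstract}

\section{Introduction}

A latent variable model is overcomplete when it has more hidden components than observed dimensions. For a topic model, this means that the number $q$ of topics exceeds the size $p$ of the vocabulary. The topics are then linearly dependent, and it is no longer clear that the word statistics determine them.

Anandkumar, Hsu, Janzamin and Kakade~\cite{AHJK} showed that \emph{persistence} can restore identifiability, even when the topics are arbitrarily correlated. If each sampled topic lasts for $n$ words, the moments of order $2n$ reveal the span of the tensors $a_j^{\otimes n}$, where $a_1,\dots,a_q$ are the columns of the topic-word matrix $A$. Their main theorem recovers a generic sparse $A$ from this span under two hypotheses. One is a \emph{perfect $n$-gram matching}, that is, a choice of $n$ words from each topic such that different topics receive different sets. The other is $\krank(A)\ge d_{\max}^n$, where $\krank$ is the Kruskal rank and $d_{\max}$ is the largest support size of a topic.

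The second hypothesis forces $d_{\max}\le p^{1/n}$. Yet fully dense generic matrices are also identifiable, by an unrelated geometric argument~\cite{CC,KP}. In this paper we give one criterion that covers both cases and the patterns between them, and we show that it is nearly necessary.

\subsection{Summary of results}

An \emph{$n$-gram} is a multiset of $n$ words, so there are $N:=\binom{p+n-1}{n}$ of them. A topic \emph{covers} the $n$-grams that it can emit.

\paragraph{Deterministic Conditions for Identifiability:}
For a set $J$ of topics, let $\delta(J)$ be the number of $n$-grams covered by $J$, minus $|J|$. Let $\omega(J)$ be the largest size of a set of words all of whose $n$-grams are covered by $J$. Theorem~\ref{thm:main} shows that a generic $A$ is identifiable if
\[
\delta(J)\ \ge\ \omega(J)\qquad\text{for every nonempty }J.
\]
In particular, a perfect $n$-gram matching suffices by itself (Corollary~\ref{cor:matching}).

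\paragraph{Necessary Conditions:}
If $\delta(J)\le\omega(J)-2$ for some $J$, then the moment tensor has a second decomposition over $\C$. If $\delta(J)\le d_j-2$, where $d_j$ is the support size of a topic in $J$, then different topic models with the same supports can generate identically distributed documents. For patterns of constant degree $d\ge 4$ and complex $d$-sparse competitors, we close the remaining gap of one unit. These statements form Theorem~\ref{thm:converse}.

\paragraph{Identifiability of Random Structured Topic Models:}
The table compares Theorem~\ref{thm:random} with the earlier bounds, for independent random supports of size $d$. Here $c_k$ is the load threshold of cuckoo hashing with $k$ choices. It satisfies $c_3\approx0.918$, and $c_k\to1$ as $k\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Result & Support size & Number of topics\\
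\hline
\cite[Theorem 2]{AHJK} & $C\log p\le d\le(cp)^{1/n}$ & $q\le(cp/n)^n$, with $c<1$\\
\cite[Proposition 3.2]{KP} & $d=p$ & $q\le N-p$\\
Theorem~\ref{thm:random}(a) & any fixed $d\ge n+1$ & $q\le(c_k-\varepsilon)N$, with $k=\binom dn$\\
Theorem~\ref{thm:random}(b) & $C(\log p)^{1/n}\le d\le p$ & $q\le N-p$\\
\hline
\end{tabular}
\end{center}

The constant $c_k$ is sharp, and the bound $N-p$ is optimal to within one topic for unrestricted competitors. For example, with $n=2$ and three words per topic, the threshold is about $0.459\,p^2$ topics. All of these results concern exact moments. We make no claim about efficient recovery.

\subsection{Overview of Techniques}

\paragraph{Why the Existing Arguments are not Enough:}
We must exclude relations $b^{\otimes n}=\sum_{j\in J}c_ja_j^{\otimes n}$ with $|J|\ge2$. In~\cite{AHJK}, short sums are excluded because their rank exceeds one, and long sums because they have too many nonzero entries. The Kruskal rank condition makes these two ranges meet, and a dense $b$ is not excluded. The trisecant lemma does exclude every $b$, but it needs general points of one irreducible variety. Columns with different supports lie on different subvarieties, and $b$ need not lie on any of them.

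\paragraph{Differentiating a Relation:}
A relation at a generic $A$ can be differentiated with respect to the entries of $A$. This shows that the sum $W$ of the tangent spaces at the tensors $a_j^{\otimes n}$ has dimension less than $|J|+\|b\|_0$. In monomial coordinates, differentiation is entrywise multiplication by a linear function of the exponent. We use this to split $W$ into blocks of coordinates and to bound its dimension from below.

\paragraph{From Dimensions to a Hall Violation:}
Let $J_0$ be the set of topics whose entire coordinate subspace lies in $W$. A lemma on lattice points turns the two dimension bounds into an upper bound on $\delta(J_0)$. A second differentiation shows that $J_0$ is nonempty, and so $J_0$ violates the criterion.

\subsection{Related works}

\paragraph{Rank-one tensors in a subspace:}
The model, the reduction to a column space and the use of $n$-gram matchings are due to~\cite{AHJK}. We know of no later improvement of their conditions for prescribed sparsity patterns. For dense generic factors, Kileel and Pereira~\cite{KP} derive the bound $q\le N-p$ from the generalized trisecant lemma~\cite[Proposition 2.6]{CC}. Wang and Seigal~\cite{WS} and Ranestad, Seigal and Wang~\cite{RSW} study the dense case at and beyond this bound, over both $\R$ and $\C$. Our converse adapts their counts of dimension and degree to sparse patterns. Trisecant lines of varieties with components of different dimensions are treated in~\cite{KKT}. Polynomial-time recovery of dense generic factors, for $q$ up to a constant fraction of $N$, is proved in~\cite{JLV}.

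\paragraph{Uniqueness of CP decompositions:}
Lovitz and Petrov~\cite{LP} generalize Kruskal's theorem, and Wang and Yuan~\cite{WY} strengthen their criterion for nonnegative factors by using supports. These results concern a diagonal core tensor. In our setting the core contains the unknown dense matrix of topic correlations.

\paragraph{Sources of the tools:}
Our first differentiation is the idea behind Terracini's lemma, and the second is in the spirit of {\AA}dlandsvik's work on joins~\cite{Ad}. The splitting of an entrywise product of subspaces into indecomposable blocks comes from the theory of products of codes~\cite{Ra,MZ}. The constants $c_k$ were determined in~\cite{DGM,FP,FM}. We use the local limit theorem for matchings of Bordenave, Lelarge and Salez~\cite{BLS}. The plan of upgrading an almost perfect matching by excluding small obstructions follows Lelarge~\cite{Le}. It needs a separate count here, because the $n$-grams of a topic are dependent.

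\section{Model}

\paragraph{Notation:}
We write $[p]=\{1,\dots,p\}$, $e_i$ for a standard basis vector, and $\|b\|_0=|\Supp(b)|$. For $A=[a_1|\cdots|a_q]\in\R^{p\times q}$, put $S_j=\Supp(a_j)$ and $d_j=|S_j|$. The extreme degrees are $d_{\min}$ and $d_{\max}$. The Khatri--Rao power $\An$ has columns $a_j^{\otimes n}$, and $\Col$ denotes the complex column space. Logarithms are natural. \emph{Throughout, $n\ge2$ and $d_{\min}\ge2$.}

\subsection{Persistent topic model}

Let $A$ be stochastic, meaning that its columns are probability vectors. A document begins with a random probability vector $h\in\R^q$. Given $h$, topics $y_1,y_2,\dots$ are drawn independently with law $h$. Topic $y_l$ then emits a group of $n$ independent words with law $a_{y_l}$. Thus, given $h$, the groups are independent and each has law $\An h$.

Let $M_{2rn}$ be the joint law of the first $2r$ groups, arranged as a $p^{rn}\times p^{rn}$ matrix, and let $M_{2r}(h)=\E[h^{\otimes r}(h^{\otimes r})^\top]$. Averaging over $h$ gives, as in~\cite[Lemma 1]{AHJK},
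\begin{equation}\label{eq:moment}
M_{2rn}=(\An)^{\otimes r}\,M_{2r}(h)\,\bigl((\An)^{\otimes r}\bigr)^\top .
\end{equation}
For a real matrix $A$ that is not stochastic, we take \eqref{eq:moment} as the definition of $M_{2rn}$.

\section{Conditions for Generic Identifiability}

\begin{definition}[Generic matrix]
A real matrix with supports $S_1,\dots,S_q$ is \emph{generic} if its columns can be rescaled so that its nonzero entries are algebraically independent over $\Q$.
\end{definition}

Almost every real matrix with the given supports is generic. Normalizing the columns shows that the same holds for stochastic matrices.

\begin{definition}[$s$-identifiability]
Let $d_{\max}\le s\le p$. Consider all factorizations
\[
M_{2n}=\widetilde A^{\odot n}\,\widetilde C\,(\widetilde A^{\odot n})^\top,\qquad
\widetilde A\in\C^{p\times q'},\quad \widetilde C\in\C^{q'\times q'},\quad q'\le q,
\]
in which each column of $\widetilde A$ has at most $s$ nonzero entries. We call $A$ \emph{$s$-identifiable} if each of them has $q'=q$ and $\widetilde A=A$ up to permutation and scaling of columns.
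\end{definition}

The argument of~\cite{AHJK} addresses $s=d_{\max}$. The strongest notion is $s=p$, which places no restriction on the supports of the competitor.

\begin{condition}[Non-degeneracy]\label{cond:nondeg}
The matrix $\E[hh^\top]$ is nonsingular.
\end{condition}

\subsection{Deterministic conditions for generic identifiability}

We identify an $n$-gram with its vector of word counts. Put
\[
\Delta=\Bigl\{\alpha\in\mathbb Z_{\ge0}^p:\sum_i\alpha_i=n\Bigr\},\qquad
\Delta(T)=\{\alpha\in\Delta:\Supp(\alpha)\subseteq T\}.
\]
The $p$ elements $ne_i$ are \emph{pure}, and the other $N-p$ elements are \emph{mixed}.

\begin{definition}[Surplus and clique number]
For $J\subseteq[q]$, let $V(J)=\bigcup_{j\in J}S_j$ and $\Gamma(J)=\bigcup_{j\in J}\Delta(S_j)$. Define
\[
\delta(J)=|\Gamma(J)|-|J|,\qquad
\omega(J)=\max\{|T|:T\subseteq[p],\ \Delta(T)\subseteq\Gamma(J)\}.
\]
\end{definition}

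For nonempty $J$ we have $\max_{j\in J}d_j\le\omega(J)\le|V(J)|$.

\begin{condition}[Surplus condition at level $s$]\label{cond:surplus}
Every nonempty $J\subseteq[q]$ satisfies $\delta(J)\ge\min\{s,\omega(J)\}$.
\end{condition}

\begin{theorem}[Generic identifiability under the surplus condition]\label{thm:main}
Let $A$ be generic and $d_{\max}\le s\le p$. Under Conditions~\ref{cond:nondeg} and~\ref{cond:surplus}, $A$ is $s$-identifiable. If $A$ is also stochastic, then for every $r\ge1$ the moment $M_{2rn}$ determines $A$ and $M_{2r}(h)$, up to relabeling, among models with at most $q$ topics of at most $s$ words each.
\end{theorem}

The proof is in Appendix~\ref{app:det}. A single matching computation can certify the hypothesis.

\begin{corollary}[A matching suffices]\label{cor:matching}
Suppose that there are distinct mixed $n$-grams $\alpha^j\in\Delta(S_j)$, $j\in[q]$. Under Condition~\ref{cond:nondeg}, every generic $A$ is $p$-identifiable.
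\end{corollary}

\begin{proof}
The set $\Gamma(J)$ contains $|J|$ matched $n$-grams and $|V(J)|$ pure ones. Hence $\delta(J)\ge|V(J)|\ge\omega(J)$.
\end{proof}

\begin{remark}[Comparison with earlier conditions]
A perfect $n$-gram matching is the case in which no $\alpha^j$ repeats a word. So Corollary~\ref{cor:matching} gives~\cite[Theorem 1]{AHJK} without its Kruskal rank hypothesis, and with a stronger conclusion. For a dense pattern, the hypothesis of the corollary reads $q\le N-p$, which gives~\cite[Proposition 3.2]{KP}. Condition~\ref{cond:surplus} is weaker still. For $n=2$, take three topics on $\{1,2,3\}$ and three on $\{1,2,4\}$. These six topics cover only five mixed $2$-grams, but $\delta(J)\ge3=\omega(J)$ for every nonempty $J$.
\end{remark}

\begin{theorem}[Necessary conditions]\label{thm:converse}
Let $A$ be generic, let $d_{\max}\le s\le p$, and assume Condition~\ref{cond:nondeg}.
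\begin{enumerate}
\item[(a)] Suppose that $\delta(J)\le d_j-2$ for some $J$ and some $j\in J$. Let $A$ be stochastic, and let $\min_i h_i\ge\varepsilon$ almost surely for some $\varepsilon>0$. Then there are stochastic matrices $A'\ne A$, with the same supports and arbitrarily close to $A$, that generate the same law of documents of every length under suitable topic proportions $h'$.
\item[(b)] If $\delta(J)\le\min\{s,\omega(J)\}-2$ for some $J$, then $A$ is not $s$-identifiable.
\item[(c)] If all degrees equal $d\ge4$, then $A$ is $d$-identifiable if and only if $\delta(J)\ge d$ for every nonempty $J$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The competitors in (a) are topic models, while those in (b) and (c) may be complex.

\begin{remark}[The boundary case]
For general patterns we do not classify the case in which Condition~\ref{cond:surplus} fails by exactly one. Both outcomes occur there. A dense generic matrix with $n=2$ and $q=N-p+1$ is $p$-identifiable for $p\in\{2,3\}$, but not for $p\ge4$~\cite[Theorem 4.1]{WS}. Hence neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:converse}(b) remains true if its inequality is relaxed by one.
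\end{remark}

\subsection{Analysis under random topic-word graph structures}

Now let the sets $S_j$ be independent, with $S_j$ uniform among the subsets of $[p]$ of a prescribed size $d_j$. We keep $n$ fixed and let $p\to\infty$. For $k\ge3$, define $c_k\in(0,1)$ by
\[
c_k=\frac{\xi}{k(1-e^{-\xi})^{k-1}},\qquad\text{where $\xi>0$ solves}\quad
k=\frac{\xi(1-e^{-\xi})}{1-e^{-\xi}-\xi e^{-\xi}} .
\]

\begin{theorem}[Random identifiability]\label{thm:random}
Let $A$ be generic on these random supports, and assume Condition~\ref{cond:nondeg}.
\begin{enumerate}
\item[(a)] Fix $d\ge n+1$ and $\varepsilon>0$, and put $k=\binom dn$. If $d_{\min}\ge d$ and $q\le(c_k-\varepsilon)N$, then $A$ is $p$-identifiable with probability $1-o(1)$. If all degrees equal $d$ and $q\ge(c_k+\varepsilon)N$, then with probability $1-o(1)$ some $J$ has $\delta(J)<0$, so that Theorem~\ref{thm:converse}(a) and (b) apply.
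\item[(b)] If $\binom{d_{\min}}{n}\ge10n\log p$, $d_{\max}\le s\le p$ and $q\le N-s$, then $A$ is $s$-identifiable with probability $1-O(p^{-n/4})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:random}.

\begin{remark}[The size bound in (b) is tight]
If $u$ of the $n$-grams are uncovered, then $\delta([q])=N-u-q$ and $\omega([q])\ge p-u$. By Theorem~\ref{thm:converse}(b), no pattern is $s$-identifiable when $q\ge N-s+2$. When $q\ge N-d_{\max}+2$, Theorem~\ref{thm:converse}(a) shows that longer documents do not help either. For constant degree $d=s\ge4$, Theorem~\ref{thm:converse}(c) shows that the bound $N-s$ is exact.
\end{remark}

\begin{remark}[The degree bounds are tight]
If all degrees equal $n$ and $q\ge\varepsilon N$, then with probability $1-o(1)$ there are $\Omega(N)$ repeated supports. Only $O(p^{n-1})$ of the $n$-grams repeat a word, so $\delta([q])<0$. Thus (a) needs $d\ge n+1$.

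For (b), let $q=N-p$ and let all degrees equal $d$, where $\binom dn\le(n-1-\varepsilon)\log p$. The expected number of uncovered sets of $n$ words is at least $p^{1+\varepsilon-o(1)}$. Two distinct such sets lie in a given support with probability at most $(d/p)^{n+1}=o(1/q)$, so the second moment is asymptotic to the square of the mean. With probability $1-o(1)$, more than $p$ sets are uncovered, and $\delta([q])<0$. Thus the order $(\log p)^{1/n}$ cannot be lowered.
\end{remark}

\section{Identifiability via Uniqueness of Tensor Decompositions}

As a tensor, $M_{2n}$ equals $\sum_{j,l}\E[h_jh_l]\,a_j^{\otimes n}\otimes a_l^{\otimes n}$. This is a Tucker decomposition whose core is supported on the indices $(j,\dots,j,l,\dots,l)$. Its uniqueness depends only on $\Col(\An)$.

\begin{definition}[Spurious vector]
A nonzero $b\in\C^p$ is \emph{spurious} if $b^{\otimes n}\in\Col(\An)$ and $b$ is not proportional to a column of $A$.
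\end{definition}

\begin{lemma}[Reduction to the column space]\label{lem:reduction}
Under Condition~\ref{cond:nondeg}, $A$ is $s$-identifiable if and only if $\An$ has full column rank and there is no spurious $b$ with $\|b\|_0\le s$.
\end{lemma}

\begin{proof}
Since $\E[hh^\top]$ is positive definite, $\Col(M_{2n})=\Col(\An)$. Suppose that both properties hold. In any competing factorization, $\Col(\widetilde A^{\odot n})$ contains this $q$-dimensional space. So $q'=q$, and the columns of $\widetilde A^{\odot n}$ form a basis of the space. Each column of $\widetilde A$ is then proportional to a column of $A$, and no two to the same one.

Conversely, if $\Col(\widetilde A^{\odot n})=\Col(\An)$, then $\An=\widetilde A^{\odot n}G$ for some $G$, and $\widetilde C=G\,\E[hh^\top]G^\top$ gives a factorization. If $\An$ has dependent columns, we obtain such an $\widetilde A$ by deleting a column. If $b$ is spurious, we obtain one by exchanging a suitable column for $b$.
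\end{proof}

\section{Proof Techniques and Auxiliary Results}

\subsection{Proof sketch}

By Lemma~\ref{lem:reduction}, Theorem~\ref{thm:main} requires two facts. Full column rank follows from the ordinary Hall condition $\delta(J)\ge0$, by Lemma~\ref{lem:circuit} below. The main work is to show that a spurious vector leaves a trace in the sparsity pattern.

\begin{theorem}[Trisecant lemma with prescribed supports]\label{thm:trisecant}
If $A$ is generic and $b$ is spurious, then some nonempty $J_0\subseteq[q]$ satisfies
\[
\delta(J_0)<\min\{\|b\|_0,\ \omega(J_0)\}.
\]
\end{theorem}

\subsection{Analysis of Random Structures}

Theorem~\ref{thm:random} rests on two matching results. An \emph{$n$-set} is a set of $n$ distinct words, viewed also as a mixed $n$-gram. There are $P:=\binom pn=N-O(p^{n-1})$ of them.

\begin{theorem}[Threshold for a perfect $n$-gram matching]\label{thm:bounded}
Fix $d\ge n+1$ and $c>0$, and put $k=\binom dn$. Take $q=\lfloor cP\rfloor$ random supports of size $d$. The following hold with probability $1-o(1)$. If $c<c_k$, there is a perfect $n$-gram matching. If $c>c_k$, every matching of topics to $n$-sets that they cover leaves $\Omega(P)$ topics unmatched.
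\end{theorem}

\begin{theorem}[Matchings that use all available $n$-grams]\label{thm:exact}
Let $d$ be the least integer with $\binom dn\ge10n\log p$, and let $1\le s\le p$. Take $q=N-s$ random supports of size $d$. With probability $1-O(p^{-n/4})$, for every $R\subseteq[p]$ of size $s$, the topics can be matched to distinct $n$-grams that they cover in $\Delta_R:=\Delta\setminus\{ne_i:i\in R\}$.
\end{theorem}

\appendix
\section*{Appendix}

\section{Proof of Deterministic Identifiability Result (Theorem~\ref{thm:main})}\label{app:det}

\subsection{Derivations and the rank of $\An$}

Rescaling columns affects neither the rank of $\An$ nor the spurious vectors. We therefore assume in this appendix that the nonzero entries of $A$ are algebraically independent over $\Q$.

We regard symmetric tensors as functions on $\Delta$. The tensor $b^{\otimes n}$ becomes $\nu(b)=(b^\alpha)_{\alpha\in\Delta}$, whose support is $\Delta(\Supp(b))$. Put $v_j=\nu(a_j)$, and let $L_J$ be the span of the $v_j$ with $j\in J$. Functions are multiplied entrywise. For $F\subseteq\Delta$, we write $x|_F=\mathbf 1_Fx$, and $\C^F$ for the space of functions supported in $F$.

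Let $\cD$ be the space of linear functions $D(\alpha)=\sum_iu_i\alpha_i$ on $\Delta$, with $u\in\C^p$. It contains the constants, because $\sum_i\alpha_i=n$. It separates points, so every function on $\Delta$ is a polynomial in elements of $\cD$.

Given $j$ and $D=\sum_iu_i\alpha_i$, there is a derivation $\Q(A)\to\C$ that sends $A_{ij}$ to $u_iA_{ij}$ and annihilates the other columns. In characteristic zero, it extends to a derivation of $\C$: set it to zero on a transcendence basis over $\Q(A)$, and then take the unique extension to the algebraic closure. Fix such an extension $\partial_{j,D}$, and apply it to functions entrywise. It obeys the product rule, maps $\cD$ into $\cD$, and satisfies
\begin{equation}\label{eq:der}
\partial_{j,D}\,v_j=Dv_j,\qquad \partial_{j,D}\,v_l=0\quad(l\ne j).
\end{equation}

\begin{lemma}[Minimal dependent families]\label{lem:circuit}
Let $F\subseteq\Delta$. If $(v_j|_F)_{j\in I}$ is a minimal linearly dependent family, then its span is $\C^{\Gamma(I)\cap F}$. In particular, for $F=\Delta$ we have $\delta(I)=-1$.
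\end{lemma}

\begin{proof}
Let $Z$ be the span, and write $\sum_{j\in I}\gamma_jv_j|_F=0$ with all $\gamma_j\ne0$. Applying $\partial_{j,D}$ gives $\gamma_jDv_j|_F\in Z$. So $Z$ is closed under multiplication by $\cD$, and hence by every function. It is therefore the coordinate subspace on its support, which is $\Gamma(I)\cap F$. Finally, $\dim Z=|I|-1$.
\end{proof}

\subsection{A lemma on lattice points}

A set $H$ of words \emph{hits} $U\subseteq\Delta$ if it meets the support of every element of $U$. Let $\tau(U)$ be the least size of such a set. For nonempty $B\subseteq\Delta$, let $\sigma(B)=\rank(B)-1$, where the elements of $B$ are viewed as vectors in $\R^p$. This is the dimension of the affine hull of $B$. We call $U\subseteq\Delta(T)$ \emph{upward closed} if, together with $\alpha$, it contains every $\beta\in\Delta(T)$ with $\Supp(\beta)\supseteq\Supp(\alpha)$.

\begin{lemma}\label{lem:lattice}
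Let $|T|=t\ge1$, and let $U\subseteq\Delta(T)$ be upward closed. Suppose that $U$ is the disjoint union of a set $G$ and of linearly dependent sets $B_1,\dots,B_m$. Then
\[
\kappa:=|G|+\sum_{l=1}^m\sigma(B_l)\ \ge\ \min\{\tau(U),\,t-1\}.
\]
\end{lemma}

\begin{proof}
If $\tau(B_l)\le\sigma(B_l)$ for all $l$, then $\tau(U)\le\kappa$. So suppose that some $B=B_l$ has $\tau(B)\ge\rank(B)$. We prove that $\kappa\ge t-1$.

We first find an element of $U$ whose nonzero entries are all at least $2$. Let $H$ be a smallest set hitting $B$. By minimality, for each $i\in H$ there is $\alpha^i\in B$ with $\Supp(\alpha^i)\cap H=\{i\}$. These vectors are independent and $|H|\ge\rank(B)$, so they form a basis of the span of $B$. Every $\beta\in B$ thus has the form
\[
\beta=\sum_{i\in H}\lambda_i\alpha^i,\qquad \lambda_i=\beta_i/\alpha^i_i\ge0,\qquad\sum_i\lambda_i=1.
\]
Consequently, any set that hits the $\alpha^i$ also hits $B$. Since $H$ is smallest, the $\alpha^i$ have pairwise disjoint supports. As $B$ is dependent, it contains some $\beta$ other than the $\alpha^i$, and then $0<\lambda_i<1$ for some $i$. By disjointness, $\lambda_i\alpha^i$ is an integer vector. So all nonzero entries of $\alpha:=\alpha^i$ are at least $2$.

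\emph{Case 1: $n=2$.} Here $\alpha=2e_i$, and $U$ contains the $t$ independent vectors $e_i+e_x$, $x\in T$. A part $B_l$ contains at most $\sigma(B_l)+1$ of them. Suppose that it contains exactly that many, and that $2e_i\notin B_l$. Then each $\beta\in B_l$ is an affine combination of vectors with $i$-th entry $1$. So $\beta_i=1$, and $\beta$ is itself one of the $t$ vectors. This contradicts the dependence of $B_l$. Hence only a part containing $2e_i$ can contain more than $\sigma(B_l)$ of the vectors, and $t\le\kappa+1$.

\emph{Case 2: $n\ge3$.} Here $|\Supp(\alpha)|\le\lfloor n/2\rfloor\le n-2$. Choose a nonnegative integer vector $\gamma$ with sum $n-2$ and the same support as $\alpha$. Then $U$ contains the $\binom{t+1}2$ points $\gamma+e_x+e_y$ with $x,y\in T$. An affine space of dimension $\sigma$ projects injectively onto some $\sigma$ coordinates. On those coordinates, $e_x+e_y$ is a nonnegative integer vector with sum at most $2$. So the space contains at most $\binom{\sigma+2}2$ of the points.

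For $\sigma\ge1$, this number is at most $f(\sigma):=\sigma(\sigma+5)/2$. Every $B_l$ has $\sigma(B_l)\ge1$. The function $f$ is increasing and superadditive on $[0,\infty)$, and $f(|G|)\ge|G|$. Therefore $\binom{t+1}2\le f(\kappa)$. Since $f(t-2)=\binom{t+1}2-3$, we cannot have $\kappa\le t-2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trisecant}}

Put $T=\Supp(b)$, $t=|T|$ and $w=\nu(b)$. Write
\begin{equation}\label{eq:relation}
w=\sum_{j\in J}c_jv_j,\qquad c_j\ne0\ \text{ for all }j\in J.
\end{equation}
Since $b$ is spurious, $|J|\ge2$. Comparing supports gives $\Delta(T)\subseteq\Gamma(J)$. Define
\[
L=L_J,\qquad W=\sum_{j\in J}\cD v_j,\qquad
J_0=\{j\in J:\C^{\Delta(S_j)}\subseteq W\}.
\]
The space $W$ contains $L$, $\cD L$ and $\cD w$. By \eqref{eq:der}, every $\partial_{j,D}$ maps $L$ into $W$.

\paragraph{Step 1: An upper bound on $\dim W$.}
We have $\partial_{j,D}w=Q_j(D)\,w$, where $Q_j(D)\in\cD$ is the function $\sum_{i\in T}(\partial_{j,D}b_i/b_i)\alpha_i$. Applying $\partial_{j,D}$ to \eqref{eq:relation} gives
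\begin{equation}\label{eq:first}
c_jDv_j\equiv Q_j(D)\,w\pmod L\qquad(j\in J,\ D\in\cD).
\end{equation}
The space $\cD w$ has dimension $t$ and contains the vector $w\in L$. Hence
\begin{equation}\label{eq:upper}
W=L+\cD w,\qquad \dim W\le|J|+t-1.
\end{equation}

\paragraph{Step 2: The blocks of $W$.}
Partition $\Gamma(J)$ into as many nonempty \emph{blocks} $B$ as possible, subject to $W|_B\subseteq W$ for each block. Then $W=\bigoplus_BW|_B$. By maximality, $\{\alpha\}$ is a block exactly when $\mathbf 1_{\{\alpha\}}\in W$. Let $E_0$ be the union of these singleton blocks, so that $J_0=\{j\in J:\Delta(S_j)\subseteq E_0\}$. Call the other blocks \emph{large}, and let $F$ be their union. We claim that every large block $B$ satisfies
\begin{equation}\label{eq:block}
\dim W|_B=\dim L|_B+\sigma(B),\qquad B\subseteq\Delta(T),\qquad B\text{ is linearly dependent}.
\end{equation}

By \eqref{eq:upper}, the map $\cD\to W|_B/L|_B$ given by $D\mapsto Dw|_B$ is onto. If $D$ is in its kernel, then
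\[
D\,W|_B\subseteq D\,L|_B+\cD\,(Dw|_B)\subseteq W|_B .
\]
The indicator of each level set of $D$ is a polynomial in $D$, so it also preserves $W|_B$. Maximality of the partition forces $D$ to be constant on $B$. Conversely, a function that is constant on $B$ is in the kernel, because $w\in L$. The quotient therefore has dimension $\rank(B)-1$, which is the first claim.

As $\sigma(B)\ge1$, we have $w|_B\ne0$, so $B$ meets $\Delta(T)$. For $i\notin T$, the coordinate function $\alpha_i$ annihilates $w$. It is thus constant on $B$, and the constant must be $0$. This is the second claim. If $B$ were independent, we would get $\C^B=\cD w|_B\subseteq W$, which is impossible for a large block. This proves \eqref{eq:block}.

\paragraph{Step 3: The surplus of $J_0$.}
The vectors $v_j|_F$ with $j\in J\setminus J_0$ are nonzero. They are also independent. Otherwise, Lemma~\ref{lem:circuit} would give some $\alpha\in F$ with $\mathbf 1_{\{\alpha\}}\in L|_F\subseteq W$. Summing over the large blocks, we obtain $\sum_B\dim L|_B\ge\dim L|_F=|J|-|J_0|$. By \eqref{eq:block},
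\begin{equation}\label{eq:lower}
\dim W\ \ge\ |E_0|+|J|-|J_0|+\sum_{B\text{ large}}\sigma(B).
\end{equation}
The set $U=\Delta(T)\setminus\Gamma(J_0)$ is upward closed. It is the disjoint union of $G=U\cap E_0$ and the large blocks, and $|E_0|\ge|\Gamma(J_0)|+|G|$. Now \eqref{eq:upper}, \eqref{eq:lower} and Lemma~\ref{lem:lattice} give
\[
t-1\ \ge\ \delta(J_0)+|G|+\sum_{B\text{ large}}\sigma(B)\ \ge\ \delta(J_0)+\min\{\tau(U),t-1\}.
\]
Thus $\delta(J_0)<\max\{t-\tau(U),1\}$. If $H\subseteq T$ hits $U$, then $\Delta(T\setminus H)\subseteq\Gamma(J_0)$. Hence $t-\tau(U)\le\min\{t,\omega(J_0)\}$. If $J_0$ is nonempty, we also have $1\le\min\{t,\omega(J_0)\}$, and the theorem follows.

\paragraph{Step 4: $J_0$ is nonempty.}
Suppose that $J_0=\emptyset$. Let $\widehat L=\{x\in W:\cD x\subseteq W\}$, which contains $L$. For $j\in J$, let $R_j$ be the image of $\cD v_j$ in $W/\widehat L$.

\emph{Each $R_j$ is nonzero.} If $R_j=0$, then $DD'v_j\in W$ for all $D,D'\in\cD$. Every element of $W$ has the form $\sum_lD_lv_l$, so \eqref{eq:der} shows that each $\partial_{j,D}$ maps $W$ into $W$. Apply these derivations repeatedly to $v_j$, with $D$ ranging over the coordinate functions. Those functions have integer values, so all derivations annihilate them. It follows that $W$ contains $gv_j$ for every monomial $g$ in the coordinates. Thus $\C^{\Delta(S_j)}\subseteq W$, contrary to $J_0=\emptyset$.

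\emph{The sum of the $R_j$ is direct.} For $l\in J$ with $l\ne j$, apply $\partial_{l,D'}$ to \eqref{eq:first}. All resulting terms except one visibly lie in $W$, and we obtain
\begin{equation}\label{eq:second}
Q_j(D)\,Q_l(D')\,w\in W\qquad(j\ne l).
\end{equation}
Let $x_l=c_lD_lv_l$ for $l\in J$, and suppose that $\sum_lx_l\in\widehat L$. Fix $j\in J$ and $D\in\cD$. By \eqref{eq:relation} and \eqref{eq:first},
\[
x_l\equiv Q_l(D_l)\,w\qquad\text{and}\qquad Dw\equiv\sum_lQ_l(D)\,w\pmod L.
\]
Multiplying a congruence modulo $L$ by an element of $\cD$ gives a congruence modulo $W$. Using \eqref{eq:second} twice, we find that, modulo $W$,
\begin{align*}
Dx_j&\equiv Q_j(D_j)\,Dw\equiv\sum_lQ_j(D_j)Q_l(D)\,w\equiv Q_j(D_j)Q_j(D)\,w\\
&\equiv Q_j(D)\sum_lQ_l(D_l)\,w\equiv Q_j(D)\sum_lx_l\equiv0 .
\end{align*}
So $x_j\in\widehat L$ for every $j$. This proves that $W/\widehat L=\bigoplus_{j\in J}R_j$.

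\emph{The contradiction.} By \eqref{eq:upper}, $D\mapsto Dw$ maps $\cD$ onto $\bigoplus_jR_j$. Its $j$-th component is the class of $c_jDv_j$, which depends only on the coefficients of $D$ indexed by $S_j$. Projecting onto the components in any $I\subseteq J$ gives
\[
|V(I)|\ \ge\ \sum_{j\in I}\dim R_j\ \ge\ |I|.
\]
By Hall's theorem, the sets $S_j$ with $j\in J$ have distinct representatives. The corresponding minor of $A$ is a nonzero polynomial in the entries, so the columns $a_j$, $j\in J$, are independent. Their tensor powers are then independent as well. Hence the matrix $\sum_{j\in J}c_ja_j(a_j^{\otimes(n-1)})^\top$ has rank $|J|\ge2$. By \eqref{eq:relation}, it equals the rank-one matrix $b\,(b^{\otimes(n-1)})^\top$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Condition~\ref{cond:surplus} and Lemma~\ref{lem:circuit} show that $\An$ has full column rank. Theorem~\ref{thm:trisecant} excludes spurious vectors with at most $s$ nonzero entries. So $A$ is $s$-identifiable by Lemma~\ref{lem:reduction}. In a stochastic model, $M_{2n}$ is a marginal of $M_{2rn}$, and the column sums fix the scaling of $A$. Applying a left inverse of $(\An)^{\otimes r}$ on both sides of \eqref{eq:moment} recovers $M_{2r}(h)$. \qed

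\section{Proof of the Necessary Conditions (Theorem~\ref{thm:converse})}\label{app:converse}

For $j\in J$, define $\varphi_j:\C^{S_j}\to\C^{\Gamma(J)}/L_{J\setminus\{j\}}$ by sending $b$ to the class of $\nu(b)$.

\begin{lemma}[Deforming a column]\label{lem:deform}
Let $A$ be generic. Suppose that $(v_l)_{l\in J}$ is independent and that the differential of $\varphi_j$ at $a_j$ is not injective. Then there are spurious $b\in\R^{S_j}$, arbitrarily close to $a_j$, with $\nu(b)\in L_J$.
\end{lemma}

\begin{proof}
Form a matrix from the Jacobian of $\nu$ at $b\in\R^{S_j}$ and the columns $v_l$, $l\in J\setminus\{j\}$. Its rank is $|J|-1$ plus the rank of the differential of $\varphi_j$ at $b$. By genericity, a minor that vanishes at $b=a_j$ vanishes identically. So the differential has constant rank, less than $d_j$, near $a_j$.

The map $\varphi_j$ is defined over $\R$. The constant rank theorem gives a real curve through $a_j$ on which $\varphi_j(b)=\varphi_j(a_j)\ne0$. If $b=\lambda a_j$ lies on this curve, then $\lambda^n=1$. Also, no other column is proportional to $a_j$, by genericity and $d_j\ge2$. So all points of the curve close to $a_j$, other than $a_j$, are spurious.
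\end{proof}

\paragraph{Part (a).}
If $(v_l)_{l\in J}$ is independent, then the target of $\varphi_j$ has dimension $\delta(J)+1<d_j$, and Lemma~\ref{lem:deform} applies. Otherwise, replace $j$ by a member of a minimal dependent subfamily. Lemma~\ref{lem:circuit} then gives $\nu(b)\in L_J$ for every $b\in\R^{S_j}$.

In both cases, normalization gives probability vectors $b\ne a_j$, with support $S_j$ and tending to $a_j$, such that $b^{\otimes n}=\An\gamma$. We can choose $\gamma$ real and tending to $e_j$. Summing all entries shows that $\sum_l\gamma_l=1$.

Let $A'$ be $A$ with column $j$ replaced by $b$, and let $G$ be the identity matrix with column $j$ replaced by $\gamma$. Then $(A')^{\odot n}=\An G$. The matrix $G$ tends to the identity, and its columns sum to one. For $b$ close to $a_j$, the vector $h'=G^{-1}h$ is therefore a probability vector almost surely. Since $(A')^{\odot n}h'=\An h$, the two models generate the same law of documents.

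\paragraph{Part (b).}
By Lemma~\ref{lem:reduction}, we may assume that $\An$ has full column rank. Choose $T$ with $\Delta(T)\subseteq\Gamma(J)$ and $t:=|T|=\min\{s,\omega(J)\}$. The space $Z=L_J\cap\C^{\Delta(T)}$ has codimension at most $\delta(J)$ in $\C^{\Delta(T)}$. So the condition $\nu(b)\in Z$ is given by at most $t-2$ forms of degree $n$ on $\mathbb P^{t-1}$. These forms have infinitely many common zeros, and all but finitely many are spurious.

\paragraph{Part (c).}
Sufficiency is Theorem~\ref{thm:main}. For necessity, suppose that $A$ is $d$-identifiable and that $\delta(J)\le d-1$ for some nonempty $J$. Take $T=S_j$ for some $j\in J$, and define $Z$ as in (b). A minimal set of equations for $Z$ gives at most $d-1$ forms on $\mathbb P^{d-1}$. By Lemma~\ref{lem:reduction}, each common zero is a column $a_l$. It has $l\in J$ by independence, and $S_l=T$ because all degrees are equal. The zero set is finite, so there are exactly $d-1$ forms. The number of zeros is at most
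\[
\dim Z=\binom{d+n-1}{n}-d+1<n^{d-1}.
\]
For $n=2$, this inequality is $\binom d2+1<2^{d-1}$, which holds for $d\ge4$. For $n\ge3$, it follows from $\binom{d+n-1}{n}=\prod_{i=1}^{d-1}(1+n/i)$, since the first three factors have product less than $n^3$ and each later factor is at most $n$.

By B\'ezout's theorem, some zero $a_l$ has multiplicity greater than one. The Jacobian of the forms at $a_l$ then has a kernel of dimension at least two in $\C^T$. The differential of $\nu$ maps this kernel into $L_J$. As $L_J/L_{J\setminus\{l\}}$ is one-dimensional, the differential of $\varphi_l$ is not injective. Lemma~\ref{lem:deform} gives a spurious vector supported in $T$, a contradiction. \qed

\section{Proof of Random Identifiability Result (Theorem~\ref{thm:random})}\label{app:random}

Throughout this appendix, $p$ is sufficiently large.

\subsection{Proof of Theorem~\ref{thm:bounded}}

We use the following result~\cite[Theorem 3 and Corollary 4]{BLS}. Consider finite bipartite graphs that converge in the local weak sense to the unimodular two-type Galton--Watson tree with left degree $k\ge3$ and right degree $\mathrm{Poisson}(ck)$. The fraction of left vertices covered by a maximum matching tends to $1$ if $c\le c_k$, and to a limit less than $1$ if $c>c_k$.

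\paragraph{The local limit:}
Join each topic to its $k$ $n$-sets, and explore this graph to a fixed depth from two independent uniform roots. Condition on a history in which boundedly many vertices have been found. The unseen supports are independent, and uniform subject to not containing boundedly many specified $n$-sets. Each contains the next $n$-set with probability $(k/P)(1+O(1/p))$. So the number of new neighbors of that $n$-set is asymptotically $\mathrm{Poisson}(ck)$. With probability $1-O(1/p)$, the other $d-n$ words of a new neighbor have not appeared before, and then its other $k-1$ $n$-sets are new.

The two neighborhoods thus converge to independent copies of the tree. Hence the empirical law of neighborhoods converges in probability. By passing to almost surely convergent subsequences, we see that the quoted limits hold in probability. This proves the assertion for $c>c_k$.

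Now let $c<c_k$, so that $q\le P$. Suppose that there is no perfect $n$-gram matching. Take a minimal set $J$ that violates Hall's condition. Put $m=|J|$, and let $X$ be the family of $n$-sets covered by $J$. View $J$ as a $k$-uniform hypergraph on the vertex set $X$. By minimality, $|X|=m-1$, every vertex has degree at least two, and the hypergraph is connected.

We say that a topic is \emph{inside} a family of $n$-sets if all of its $n$-sets belong to the family. Let $\theta(X)$ be the probability that a fresh random topic is inside $X$. We treat $m\le\eta P$ and $m>\eta P$ separately, for a small constant $\eta>0$.

\paragraph{Small violators:}
We first show that $J$ has a connected spanning subfamily that omits at least
\[
w_m:=\max\{k,\lceil m/(2k)\rceil\}
\]
topics. Start with $m-1$ isolated vertices. Add edges of $J$ that meet at least three current components for as long as possible, and let $g\ge1$ be the number added. Since $k\ge3$, each edge of $J$ now contains at most one isolated vertex. At least $m-1-kg$ vertices are isolated, and each lies in at least two edges of $J$. So $2(m-1-kg)\le m$, which gives $g\ge(m-2)/(2k)$.

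At most $m-1-(k-1)-2(g-1)$ components remain. Join them by further edges, each of which lowers their number. In total we use at most $m-k-g+1$ edges, and we omit at least $k+g-1\ge w_m$.

Two random topics share an $n$-set with probability at most $k^2/P$, even when one of them is fixed. By Cayley's formula, the expected number of connected families of at most $m$ topics is at most
\[
\sum_{u=1}^m\binom qu u^{u-2}\Bigl(\frac{k^2}P\Bigr)^{u-1}\le P\,(2ek^2)^m .
\]
Condition on one such family, and suppose that it covers a family $X$ of $m-1$ $n$-sets. The Loomis--Whitney inequality~\cite{LW} bounds the $n$-th power of the size of a subset of $[p]^{n+1}$ by the product of the sizes of its $n+1$ projections to $[p]^n$. So at most $(n!\,m)^{1+1/n}$ ordered tuples of $n+1$ distinct words have all their $n$-sets in $X$. Hence $\theta(X)\le2(m/P)^{1+1/n}$. The probability that at least $w_m$ other topics are inside $X$ is at most
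\[
\Bigl(\frac{eq\,\theta(X)}{w_m}\Bigr)^{w_m}\le\bigl(4ek\,(m/P)^{1/n}\bigr)^{w_m}.
\]
Since $m\le2kw_m$, a minimal violator of size $m$ exists with probability at most $P\,(C(m/P)^{1/n})^{w_m}$, where $C=4ek(2ek^2)^{2k}$. Choose $\eta$ with $C\eta^{1/n}\le1/2$. The sum over $m\le\eta P$ is at most
\[
(2C)^kP^{1-k/n}\sum_{m\ge1}m^{k/n}\,2^{-m/(2k)},
\]
which tends to zero because $k\ge n+1$.

\paragraph{Large violators:}
Choose $\theta_0>0$ with $4\theta_0^\eta<1$. The probability that some family $X$ with $\theta(X)\le\theta_0$ has at least $\eta P$ topics inside it is at most $2^P2^q\theta_0^{\eta P}=o(1)$. Outside this event, a violator with $m>\eta P$ has $\theta(X)>\theta_0$.

Fix $c'\in(c,c_k)$, and add independent topics until there are $\lfloor c'P\rfloor$. Given such a violator, with probability $1-o(1)$ at least $\theta_0(c'-c)P/2$ of the new topics are inside $X$. Every matching of the enlarged graph then leaves at least that many topics unmatched. The local limit at density $c'$ shows that this last event has probability $o(1)$. So large violators also occur with probability $o(1)$. \qed

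\subsection{Proof of Theorem~\ref{thm:exact}}

Put $K=\binom dn$ and $\eta=1/(2e^2\cdot17^3)$. Since $d\to\infty$, each topic covers $(1+o(1))K$ $n$-grams, of which $K$ are $n$-sets. We have $|\Delta_R|=q$. So if the conclusion fails, Hall's theorem gives a set $R$ and a nonempty $Y\subseteq\Delta_R$ such that fewer than $|Y|$ topics cover an element of $Y$. The events bounded below do not depend on $R$.

\paragraph{Degrees:}
A given $n$-gram is covered by each topic with probability at least $K/P$, and $q\ge N-p\ge P$. By the Chernoff bound, it is covered fewer than $K/2$ times with probability at most $e^{-K/8}\le p^{-5n/4}$. With probability at least $1-p^{-n/4}$, every $n$-gram is therefore covered at least $K/2$ times.

\paragraph{Small sets:}
Suppose that this degree bound holds and that $m:=|Y|\le\eta N$. Call a topic \emph{heavy} for $Y$ if at least $K/8$ of its $n$-sets lie in $Y$. A heavy topic covers at most $2K$ elements of $Y$, and any other topic covers at most $K/4$. If $z$ topics are heavy, counting incidences gives $mK/2\le2Kz+mK/4$. So $z\ge m/8$.

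For fixed $Y$, we bound the probability that a random topic is heavy. Any bounded set of words meets only $o(K)$ of the $n$-sets of a topic. A heavy topic thus covers at least $(K/16)^{24}$ ordered $24$-tuples of pairwise disjoint $n$-sets from $Y$. The expected number of such tuples is at most $m^{24}(d/p)^{24n}$. Since $(d/p)^nN/K\to1$, Markov's inequality shows that a topic is heavy with probability at most $(17m/N)^{24}$.

The probability that some $Y$ of size $m\le\eta N$ has at least $m/8$ heavy topics is therefore at most
\[
\sum_{1\le m\le\eta N}\binom Nm\binom q{\lceil m/8\rceil}\Bigl(\frac{17m}N\Bigr)^{3m}
\le\sum_{1\le m\le\eta N}\Bigl(\frac m{2\eta N}\Bigr)^m=O(1/N).
\]

\paragraph{Large sets:}
Suppose that $|Y|>\eta N$. Let $X$ be the set of mixed $n$-grams outside $Y$, and now put $m=|X|$ and $N'=N-p$. Then $m\le q-|Y|\le(1-\eta/2)N'$. More than $q-|Y|$ topics have all their mixed $n$-grams in $X$. In particular, $m\ge1$.

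A uniform support of size $d$ can be sampled in two stages. First draw $\ell=\lfloor d/n\rfloor$ independent uniform mixed $n$-grams. Then extend the union of their supports uniformly to $d$ words. The result is uniform by symmetry. So for fixed $X$, a topic has all its mixed $n$-grams in $X$ with probability at most $(m/N')^\ell$. The probability that some $X$ of size $m$ has $m$ such topics is at most
\[
\binom{N'}m\binom qm\Bigl(\frac m{N'}\Bigr)^{\ell m}
\le\Bigl(2e^2\Bigl(\frac m{N'}\Bigr)^{\ell-2}\Bigr)^m
\le\Bigl(\frac m{2N'}\Bigr)^m .
\]
Here we used $q\le2N'$, $m/N'\le1-\eta/2$ and $\ell\to\infty$. The sum over $m$ is $O(1/N)$. Adding the three failure probabilities proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

A matching survives when topics are deleted or supports are enlarged. Also, a uniform $d$-subset of a uniform support is uniform. So the existence statements of Theorems~\ref{thm:bounded} and~\ref{thm:exact} extend to fewer topics and to larger degrees.

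For (a), recall that $N/P\to1$. Below the threshold, Theorem~\ref{thm:bounded} and Corollary~\ref{cor:matching} give $p$-identifiability. Above it, Theorem~\ref{thm:bounded} and the deficiency form of Hall's theorem give a set $J$ that covers at most $|J|-\Omega(P)$ $n$-sets. There are only $N-P=o(P)$ other $n$-grams, so $\delta(J)<0$.

For (b), assume the conclusion of Theorem~\ref{thm:exact}. Given a nonempty $J$, choose $R$ of size $s$ with $|R\cap V(J)|=\min\{s,|V(J)|\}$. The set $\Gamma(J)$ contains $|J|$ matched elements of $\Delta_R$. It also contains $ne_i$ for each $i\in R\cap V(J)$. Hence $\delta(J)\ge\min\{s,\omega(J)\}$, and Theorem~\ref{thm:main} applies. \qed

\end{document}
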